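\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\conv}{\mathbf{conv}}
\newcommand{\intr}{\mathbf{int}}
\newcommand{\vol}{\mathbf{vol}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{claim}{Claim}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}
\title{Unique Minimal Liftings via Lattice-Free Homothets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the minimal inequality of a maximal lattice-free polytope $B$
has a unique minimal lifting exactly when every smaller lattice-free homothet
of $B$ fits into $B$ after an integer translation. This gives a short,
self-contained proof of a theorem of Basu, Cornu\'ejols and K\"oppe: up to
unimodular equivalence, $\conv\{0,ne^1,\ldots,ne^n\}$ is the only maximal
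lattice-free simplex that has a unique minimal lifting and a single integer
point in the relative interior of each facet. The proof uses neither volumes
nor the theorems of Minkowski and Haj\'os.
\end{abstract}

\section{Introduction}

Fix $f\in\R^n\setminus\Z^n$. Many cutting planes for integer programs come
from the infinite model of Gomory and Johnson~\cite{gj},
\begin{equation}\label{eq:model}
f+\sum_{r\in\R^n} r s_r\in\Z^n,\qquad
s\colon\R^n\to\Z_+ \text{ of finite support}.
\end{equation}
Call $\pi\colon\R^n\to\R_+$ \emph{valid} if $\sum_r\pi(r)s_r\ge 1$ for all
solutions $s$ of \eqref{eq:model}. A convex set is \emph{lattice-free} if its
interior misses $\Z^n$. If the $s_r$ are allowed to range over $\R_+$, the
minimal valid functions are the gauges of the sets $B-f$, where $B$ is maximal
lattice-free and $f\in\intr(B)$~\cite{bccz,bc}. By a theorem of
Lov\'asz~\cite{lo}, such a set $B$ is a polyhedron with an integer point in the
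relative interior of each facet. Throughout, $B$ is bounded. We write its facet
description and the gauge as
\[
B=\{\,x\in\R^n\mid a^i\cdot(x-f)\le 1,\ i\in I\,\},\qquad
\psi(r)=\max_{i\in I}a^i\cdot r .
\]
A \emph{lifting} of $\psi$ is a function $\pi\le\psi$ that is valid for
\eqref{eq:model}. It is \emph{minimal} if no other lifting lies below it. We
say that $B$ has a \emph{unique lifting at $f$} if $\psi$ has exactly one
minimal lifting.

Dey and Wolsey~\cite{dw} studied this property in the plane. Basu, Camp\^elo,
Conforti, Cornu\'ejols and Zambelli~\cite{bcccz} showed that it is equivalent
to $\bar R(f)+\Z^n=\R^n$, where the \emph{lifting region} $\bar R(f)$ is the
set on which all minimal liftings agree with $\psi$. Starting from there, Basu,
Cornu\'ejols and K\"oppe~\cite{bck} proved that the property does not depend on
$f$ when $B$ is simplicial, and they decided it for two classes of simplices.
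They compute the volume of $\bar R(f)$ modulo $\Z^n$ by inclusion--exclusion,
and then apply Minkowski's convex body theorem and the Minkowski--Haj\'os
theorem. Averkov and Basu~\cite{ab} shortened the volume computation and
extended it to all maximal lattice-free polytopes. They also extended the
results on simplices to pyramids, using the Venkov--Alexandrov--McMullen
theorem on tilings. Basu and Paat~\cite{bp} proved the independence of $f$ in a
more general model, using Brouwer's invariance of domain in place of volumes.

\subsubsection*{Our Results}

We reprove the theorems of \cite{bck} from a criterion in which $f$ does not
appear. A \emph{small copy} of $B$ is a set $tB+p$ with $0<t<1$ and
$p\in\R^n$.

\begin{theorem}\label{thm:criterion}
A maximal lattice-free polytope $B\subset\R^n$ has a unique lifting at
$f\in\intr(B)$ if and only if
\begin{equation}\tag{H}\label{eq:H}
\text{every lattice-free small copy of $B$ has an integer translate inside $B$.}
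\end{equation}
In particular, $B$ has a unique lifting either at every point of $\intr(B)$ or
at none.
\end{theorem}

The last sentence is the invariance theorem of \cite{bck,ab}. To our knowledge,
the criterion \eqref{eq:H} is new. Its chief application is the main theorem
of~\cite{bck}. Put
\[
\Delta_n=\conv\{0,ne^1,\ldots,ne^n\},
\]
and call two sets \emph{unimodularly equivalent} if one is the image of the
other under an affine map that takes $\Z^n$ onto $\Z^n$.

\begin{theorem}[{\cite[Theorem 2]{bck}}]\label{thm:main}
Let $n\ge2$, and let $\Delta\subset\R^n$ be a maximal lattice-free simplex each
of whose facets has a single integer point in its relative interior. If
$\Delta$ is unimodularly equivalent to $\Delta_n$, then it has a unique lifting
at every $f\in\intr(\Delta)$. Otherwise it has a unique lifting at no
$f\in\intr(\Delta)$.
\end{theorem}

For the harder direction we push one facet of $\Delta$ in, pull another one
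slightly out, and apply \eqref{eq:H} to the result. This forces the integer
point of each facet to be its barycenter, which determines the lattice. The
proofs of Theorems~\ref{thm:criterion} and~\ref{thm:main} assume none of the
results cited above, not even the covering criterion of~\cite{bcccz}.

The two remaining theorems of \cite{bck} are not needed for this, but the same
ideas prove them quickly. A maximal lattice-free polytope is
\emph{2-partitionable} with respect to adjacent lattice hyperplanes $H_1,H_2$
if $H_1\cup H_2$ contains all its integer points.

\begin{theorem}[{\cite[Theorem 3]{bck}}]\label{thm:partition}
Let $n\ge1$, and let $\Delta\subset\R^{n+1}$ be a maximal lattice-free simplex
that is 2-partitionable with respect to $H_1,H_2$. Suppose that one facet lies
in $H_1$ and that no other facet has two integer points in its relative
interior. Then $\Delta$ has a unique lifting at every $f\in\intr(\Delta)$
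exactly when $\Delta\cap H_2$ is unimodularly equivalent to $\Delta_n$, with
respect to the lattice $H_2\cap\Z^{n+1}$.
\end{theorem}

\begin{theorem}[{\cite[Theorem 4]{bck}, \cite[Theorem 3.4]{ab}}]
\label{thm:volume}
For a maximal lattice-free polytope $B\subset\R^n$, the volume of the image of
$\bar R(f)$ in the torus $\T^n=\R^n/\Z^n$ depends affinely on $f\in\intr(B)$.
\end{theorem}

Sections~\ref{sec:criterion} and~\ref{sec:main} prove
Theorems~\ref{thm:criterion} and~\ref{thm:main}.
Sections~\ref{sec:partition} and~\ref{sec:volume} treat
Theorems~\ref{thm:partition} and~\ref{thm:volume}.

\section{Unique Liftings and Lattice-Free Homothets}\label{sec:criterion}

Fix $B$ and $f\in\intr(B)$. We use the trivial lifting of \cite{bj,dw},
\[
\psi^*(r)=\min_{w\in\Z^n}\psi(r+w).
\]
Because $B$ is bounded, the minimum is attained, and $\psi^*$ is zero on $\Z^n$
and positive elsewhere. The function $\psi^*$ is $\Z^n$-periodic and inherits
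subadditivity from $\psi$. It is continuous, since
$\psi^*(r)-\psi^*(r')\le\psi(r-r')$. As $B$ is lattice-free, $\psi^*(-f)\ge1$.
Hence every solution of \eqref{eq:model} satisfies
$\sum_r\psi^*(r)s_r\ge\psi^*(-f)\ge1$, so $\psi^*$ is indeed a lifting.

\begin{lemma}\label{lem:symmetry}
$B$ has a unique lifting at $f$ if and only if
\begin{equation}\label{eq:sym}
\psi^*(r)+\psi^*(-f-r)\le 1\qquad\text{for all } r\in\R^n.
\end{equation}
\end{lemma}

We first deduce Theorem~\ref{thm:criterion}, by reading \eqref{eq:sym}
geometrically.

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
The small copies of $B$ are the sets
\[
C=t(B-f)-r=\{\,x\mid\psi(x+r)\le t\,\},\qquad r\in\R^n,\ 0<t<1.
\]
Such a set is lattice-free if and only if $\psi^*(r)\ge t$. The maximum of
$a^i\cdot(x-f)$ over $x\in C+w$ is $t+a^i\cdot(w-f-r)$. Therefore
$C+w\subseteq B$ if and only if $\psi(w-f-r)\le 1-t$. So \eqref{eq:H} says that
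\begin{equation}\label{eq:implication}
\psi^*(r)\ge t\ \Longrightarrow\ \psi^*(-f-r)\le1-t
\qquad\text{for all } r\in\R^n,\ 0<t<1.
\end{equation}
Clearly \eqref{eq:sym} implies \eqref{eq:implication}. Suppose that
\eqref{eq:sym} fails. By continuity it fails at some $r$ for which
$\alpha=\psi^*(r)$ and $\beta=\psi^*(-f-r)$ are both positive. Then the
nonempty interval $(1-\beta,\alpha)$ meets $(0,1)$, and any $t$ in both
intervals violates \eqref{eq:implication}.
\end{proof}

Condition \eqref{eq:sym} is the symmetry condition of \cite{gj} for $\psi^*$,
and Lemma~\ref{lem:symmetry} is a restatement of \cite[Theorems 4 and 5]{bcccz}
(see also \cite[Proposition 1.2]{ab}). We give a direct proof. The claim in it
is a form of the single-variable lifting of \cite{ccz}
and~\cite[Section 3]{bcccz}.

\begin{proof}[Proof of Lemma~\ref{lem:symmetry}]
By validity, every lifting $\pi$ satisfies
\begin{equation}\label{eq:pair}
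\pi(r)+\pi(r')\ge1\qquad\text{whenever } f+r+r'\in\Z^n.
\end{equation}
Assume \eqref{eq:sym}. Given $r$, choose $r'\in -f-r+\Z^n$ with
$\psi(r')=\psi^*(-f-r)$. For every lifting $\pi$ we get
$\pi(r)\ge1-\pi(r')\ge1-\psi(r')\ge\psi^*(r)$. Hence $\psi^*$ is the only
minimal lifting.

Conversely, assume that $\pi$ is the only minimal lifting. The infimum of a
chain of liftings is a lifting, because $s$ has finite support. By Zorn's
lemma every lifting lies above a minimal one, that is, above $\pi$.

\begin{claim}
If $\pi(r)>0$, then $k\pi(r)+\psi^*(-f-kr)\le1$ for some integer $k\ge1$.
\end{claim}

Suppose not. Then any $c\in[\pi(r)/2,\pi(r))$ close enough to $\pi(r)$ satisfies
\[
kc+\psi^*(-f-kr)\ge1\qquad\text{for all } k\in\Z_+ .
\]
Indeed, this is automatic for $k=0$ and for $k\ge2/\pi(r)$, and the finitely
many other inequalities are strict at $c=\pi(r)$. Let $\pi'$ equal $c$ at $r$
and $\psi^*$ elsewhere. If $s$ solves \eqref{eq:model} and $k=s_r$, then
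subadditivity and periodicity of $\psi^*$ give
$\sum_q\pi'(q)s_q\ge kc+\psi^*(-f-kr)\ge1$. So $\pi'$ is a lifting with
$\pi'(r)<\pi(r)$. This contradiction proves the claim.

\medskip
Now let $r+r'=-f$. We must show that $\psi^*(r)+\psi^*(r')\le1$. By continuity
we may assume that none of $r$, $r'$, $r'-r$ is integral. By \eqref{eq:pair} we
may assume, after exchanging $r$ and $r'$ if necessary, that $\pi(r)\ge1/2$.
Apply the claim to $r$. Clearly $k\le2$, and $k=2$ is impossible because
$\psi^*(-f-2r)=\psi^*(r'-r)>0$. So $k=1$, and with \eqref{eq:pair} we obtain
\[
\pi(r')\ge1-\pi(r)\ge\psi^*(r')>0 .
\]
The claim for $r'$ now gives an integer $l\ge1$ with
\[
1\ \ge\ l\psi^*(r')+\psi^*(-f-lr')\ \ge\ \psi^*(r')+\psi^*(r).
\]
The second inequality is subadditivity, since $r=(l-1)r'+(-f-lr')$.
\end{proof}

\section{Simplices with a single lattice point inside each facet}
\label{sec:main}

Let $\Delta\subset\R^n$ be a lattice-free simplex with vertices
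$v^0,\ldots,v^n$. Its barycentric coordinates $\lambda_0,\ldots,\lambda_n$ are
affine functions on $\R^n$ with sum $1$. Let $F_i$ be the facet on which
$\lambda_i=0$, and write $e=(1,\ldots,1)\in\R^n$. Theorem~\ref{thm:main} rests
on two lemmas.

\begin{lemma}\label{lem:exchange}
Let $n\ge2$ and let $\Delta$ satisfy \eqref{eq:H}. Suppose that two distinct
facets $F_i$ and $F_k$ each have a single integer point in their relative
interior, namely $y^i$ and $y^k$. Then $\lambda_j(y^i)=\lambda_j(y^k)$ for all
$j\ne i,k$.
\end{lemma}

\begin{lemma}\label{lem:lattice}
Let $n\ge1$ and let $y^i\in F_i\cap\Z^n$ for $i=0,\ldots,n$. If
$\lambda_j(y^i)=\lambda_j(y^k)$ for all distinct $i,j,k$, then $\Delta$ is
unimodularly equivalent to $\Delta_n$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\Delta$ has a unique lifting at some $f$, then it satisfies \eqref{eq:H} by
Theorem~\ref{thm:criterion}. The two lemmas show that it is unimodularly
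equivalent to $\Delta_n$.

Since \eqref{eq:H} is invariant under unimodular equivalence, it remains to
check it for $\Delta_n$. A lattice-free small copy of $\Delta_n$ has the form
\[
C=\{\,x\mid x_1\ge b_1,\ \ldots,\ x_n\ge b_n,\ x_1+\cdots+x_n\le c\,\}.
\]
After an integer translation, $0\le b_j<1$ for all $j$. Then $e\notin\intr(C)$
forces $c\le n$, so $C\subseteq\Delta_n$.
\end{proof}

The motion of facets in the next proof is modelled on Scarf's replacement
step~\cite{scarf}.

\begin{proof}[Proof of Lemma~\ref{lem:exchange}]
Because $\Delta$ is lattice-free, the hypothesis gives, for $m\in\{i,k\}$:
\begin{equation}\label{eq:only}
y^m \text{ is the only integer point of $\Delta$ with }
\lambda_j>0 \text{ for all } j\ne m.
\end{equation}
For $0<\varepsilon<\lambda_i(y^k)$, let
$C=\{\,x\mid\lambda_j(x)\ge b_j,\ j=0,\ldots,n\,\}$, where
\[
b_i=\lambda_i(y^k),\qquad b_k=-\varepsilon,\qquad b_j=0\quad(j\ne i,k).
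\]
Then $C=t\Delta+\sum_jb_jv^j$ with $t=1-\lambda_i(y^k)+\varepsilon\in(0,1)$, so
$C$ is a small copy of $\Delta$. The set $C$ is bounded and shrinks to a subset
of $\Delta$ as $\varepsilon\to0$. We can therefore fix $\varepsilon$ so that
all integer points of $C$ lie in $\Delta$. By \eqref{eq:only}, the only integer
point that could be interior to $C$ is $y^k$. But $\lambda_i(y^k)=b_i$, so $C$
is lattice-free.

By \eqref{eq:H}, $C+w\subseteq\Delta$ for some $w\in\Z^n$. Put $z=y^k+w$. For
each $j$, the minimum of $\lambda_j$ over $C+w$ is
$b_j+\lambda_j(z)-\lambda_j(y^k)$, and this number is nonnegative. That is,
\[
\lambda_i(z)\ge0,\qquad \lambda_k(z)\ge\varepsilon>0,\qquad
\lambda_j(z)\ge\lambda_j(y^k)>0\quad(j\ne i,k).
\]
By \eqref{eq:only}, $z=y^i$. Hence $\lambda_j(y^i)\ge\lambda_j(y^k)$ for
$j\ne i,k$. Exchanging $i$ and $k$ gives equality.
\end{proof}

The last step uses the half-open cube $(0,1]^n$, which plays a similar role in
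\cite[Section 5]{akn}.

\begin{proof}[Proof of Lemma~\ref{lem:lattice}]
Let $c_j$ be the common value of $\lambda_j(y^i)$ for $i\ne j$. Then
$\sum_{j\ne i}c_j=1$ for every $i$, so all $c_j$ equal $1/n$. Thus the affine
bijection $T=(n\lambda_1,\ldots,n\lambda_n)$ of $\R^n$ satisfies
\[
T(\Delta)=\Delta_n,\qquad T(y^0)=e,\qquad T(y^i)=e-e^i\quad(i=1,\ldots,n).
\]
We show that $\Lambda=T(\Z^n)$ equals $\Z^n$. Adding the integer vector
$y^0-y^i$ to $x$ adds $e^i$ to $T(x)$, so $\Lambda$ is a union of cosets of
$\Z^n$. Each coset meets $(0,1]^n$. Every point of this cube other than $e$ is
interior to $\Delta_n$, and so is not in $\Lambda$. Therefore
$\Lambda=e+\Z^n=\Z^n$.
\end{proof}

The proof of Theorem~\ref{thm:main} is now complete.

\begin{remark}
The abstract of \cite{bck} summarizes the condition in Theorem~\ref{thm:main}
as integrality of the vertices. Already for $n=3$, integrality alone does not
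suffice. Take the simplex $\conv\{0,e^1,2e^1+4e^2,3e^1+4e^3\}$ from
\cite[Theorem 2.2]{aww}. In the coordinates $m_j=4\lambda_j$, the integer
points are the $m\in\Z^4$ with $\sum_jm_j=4$ and
$m_1+2m_2+3m_3\equiv0\pmod 4$. None is interior, and those in the relative
interiors of the facets are $(0,1,2,1)$, $(1,0,1,2)$, $(2,1,0,1)$ and
$(1,2,1,0)$. So Theorem~\ref{thm:main} applies. But the volume is $16/6$,
whereas that of $\Delta_3$ is $27/6$.
\end{remark}

\section{The 2-Partitionable Case}\label{sec:partition}

\begin{proof}[Proof of Theorem~\ref{thm:partition}]
Choose lattice coordinates with $H_1=\{x_{n+1}=-1\}$ and $H_2=\{x_{n+1}=0\}$,
and identify $H_2$ with $\R^n$. Let $F_{n+1}$ be the facet in $H_1$. By
Lov\'asz's theorem and the hypothesis, each of $F_0,\ldots,F_n$ has a single
integer point $y^i$ in its relative interior. These points are not on $H_1$, so
they lie on $H_2$. The coordinate $\lambda_{n+1}$ has the constant value
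$h=\lambda_{n+1}(y^0)\in(0,1)$ on $H_2$. Hence $S=\Delta\cap H_2$ is a
lattice-free simplex in $\R^n$, with barycentric coordinates $\lambda_j/(1-h)$
for $j=0,\ldots,n$.

If $\Delta$ satisfies \eqref{eq:H}, then Lemma~\ref{lem:exchange} for $\Delta$
and Lemma~\ref{lem:lattice} for $S$ show that $S$ is unimodularly equivalent
to $\Delta_n$.

For the converse we may assume $S=\Delta_n$. Then there are reals $\delta_j$
such that $\Delta$ is given by
\[
x_{n+1}\ge b_{n+1},\qquad
x_j+\delta_jx_{n+1}\ge b_j\quad(1\le j\le n),\qquad
\sum_{j=1}^nx_j+\delta_0x_{n+1}\le c,
\]
with $b_{n+1}=-1$, $b_1=\cdots=b_n=0$ and $c=n$. A lattice-free small copy $C$
is given by the same system with other right-hand sides. An integer translation
along $e^{n+1}$ makes $-1\le b_{n+1}<0$. Integer translations along
$e^1,\ldots,e^n$ then make $0\le b_j<1$ for $j\le n$. Since
$(e,0)\notin\intr(C)$, we have $c\le n$, and so $C\subseteq\Delta$. Thus
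\eqref{eq:H} holds. Theorem~\ref{thm:criterion} finishes both directions.
\end{proof}

\section{The Volume of the Lifting Region}\label{sec:volume}

In this section only, we use the description of the lifting region in
\cite[Theorem 4]{bcccz}: $r\in\bar R(f)$ if and only if
$\psi(r)+\psi(y-f-r)=1$ for some $y\in B\cap\Z^n$. The projections below are
closely related to the piecewise affine maps between lifting regions used
in~\cite{ab,bp}.

\begin{proof}[Proof of Theorem~\ref{thm:volume}]
For $y\in\Z^n$ we have $\psi(r)+\psi(y-f-r)\ge\psi(y-f)\ge1$, and equality
throughout forces $y\in B$. Hence $\psi^*(r)+\psi^*(-f-r)\ge1$ for all $r$,
with equality exactly on $E=\bar R(f)+\Z^n$. Consider the set
\[
Y=\{\,(x,t)\in\R^n\times[0,1]\mid x\in tB+\Z^n,\ x\in(t-1)B+\Z^n\,\},
\]
which does not depend on $f$. In terms of $r=x-tf$, its two conditions read
$\psi^*(r)\le t$ and $\psi^*(-f-r)\le1-t$. Together they say that $r\in E$ and
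$t=\psi^*(r)$. So the linear map $p_f(x,t)=x-tf$ takes $Y$ bijectively onto
$E$. It commutes with integer translations of $x$. Therefore the image of
$Y_0=Y\cap([0,1)^n\times[0,1])$ contains exactly one point of each class in
$E/\Z^n$, and the volume in question is $\vol(p_f(Y_0))$.

The set $Y_0$ is the intersection of a half-open box with a finite union of
polytopes. Partition it, independently of $f$, into finitely many relatively
open simplices. Since $p_f$ is injective on $Y_0$, these have dimension at most
$n$ and disjoint images. Only those of dimension $n$ contribute to the volume.
If one of them has edge vectors $(x^1,t_1),\ldots,(x^n,t_n)$ at a vertex, its
image has volume
\[
\frac1{n!}\,\bigl|\det(x^1-t_1f,\ldots,x^n-t_nf)\bigr| .
\]
The determinant is affine in $f$, because terms with $f$ in two columns vanish.
By injectivity it has no zero in $\intr(B)$, so its sign is constant there.
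Summing over the simplices proves the theorem.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ab} G.~Averkov and A.~Basu, Lifting properties of maximal lattice-free
polyhedra, \emph{Math. Program.} 154 (2015), 81--111. Numbering as in
arXiv:1404.7421.

\bibitem{akn} G.~Averkov, J.~Kr\"umpelmann and B.~Nill, Largest integral
simplices with one interior integral point: solution of Hensley's conjecture
and related results, \emph{Adv. Math.} 274 (2015), 118--166. Numbering as in
arXiv:1309.7967.

\bibitem{aww} G.~Averkov, C.~Wagner and R.~Weismantel, Maximal lattice-free
polyhedra: finiteness and an explicit description in dimension three,
\emph{Math. Oper. Res.} 36 (2011), 721--742. Numbering as in arXiv:1010.1077.

\bibitem{bj} E.~Balas and R.~G. Jeroslow, Strengthening cuts for mixed integer
programs, \emph{European J. Oper. Res.} 4 (1980), 224--234.

\bibitem{bcccz} A.~Basu, M.~Camp\^elo, M.~Conforti, G.~Cornu\'ejols and
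G.~Zambelli, Unique lifting of integer variables in minimal inequalities,
\emph{Math. Program.} 141 (2013), 561--576. Numbering as in arXiv:1701.06628.

\bibitem{bccz} A.~Basu, M.~Conforti, G.~Cornu\'ejols and G.~Zambelli, Maximal
lattice-free convex sets in linear subspaces, \emph{Math. Oper. Res.} 35
(2010), 704--720.

\bibitem{bck} A.~Basu, G.~Cornu\'ejols and M.~K\"oppe, Unique minimal liftings
for simplicial polytopes, \emph{Math. Oper. Res.} 37 (2012), 346--355.
Numbering as in arXiv:1103.4112.

\bibitem{bp} A.~Basu and J.~Paat, Operations that preserve the covering
property of the lifting region, \emph{SIAM J. Optim.} 25 (2015), 2313--2333.

\bibitem{bc} V.~Borozan and G.~Cornu\'ejols, Minimal valid inequalities for
integer constraints, \emph{Math. Oper. Res.} 34 (2009), 538--546.

\bibitem{ccz} M.~Conforti, G.~Cornu\'ejols and G.~Zambelli, A geometric
perspective on lifting, \emph{Oper. Res.} 59 (2011), 569--577.

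\bibitem{dw} S.~S. Dey and L.~A. Wolsey, Two row mixed-integer cuts via
lifting, \emph{Math. Program.} 124 (2010), 143--174.

\bibitem{gj} R.~E. Gomory and E.~L. Johnson, Some continuous functions related
to corner polyhedra, I and II, \emph{Math. Program.} 3 (1972), 23--85 and
359--389.

\bibitem{lo} L.~Lov\'asz, Geometry of numbers and integer programming, in
\emph{Mathematical Programming: Recent Developments and Applications} (M.~Iri
and K.~Tanabe, eds.), Kluwer, 1989, 177--201.

\bibitem{scarf} H.~E. Scarf, Production sets with indivisibilities, Part~I:
Generalities, \emph{Econometrica} 49 (1981), 1--32.

\end{thebibliography}
\end{document}
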